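# A Classification of Exact Interpolation Conditions for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact performance estimation of first-order methods requires necessary and sufficient interpolation conditions that are convex in a Gram matrix. Taylor, Hendrickx, and Glineur called function classes with such conditions *Gram-representable* and gave a short list of examples. We ask whether that list is complete among classes invariant under translations and the addition of affine functions.

For conditions on pairs of points, it essentially is. Up to a standard change of variables, the only possibilities are all convex functions, those whose domain has bounded diameter, those whose set of subgradients has bounded diameter, and quadratics with at most two prescribed eigenvalues. For scale-invariant classes, neither conditions on any fixed number of points nor arbitrary finite systems of linear inequalities give anything new. As an application, convex functions whose subgradients have a modulus of continuity $\omega$, with $\omega(\sqrt t)^2$ concave, admit dimension-free conditions on a bounded number of points exactly when $\omega(t)=\min\{Lt,M\}$.

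## 1. Introduction

Consider a class $\mathcal F$ of convex functions, a finite family of triples $w_i=(x_i,g_i,f_i)$, and the interpolation problem

$$\text{find } f\in\mathcal F \text{ such that } f(x_i)=f_i \text{ and } g_i\in\partial f(x_i)\quad\text{for all } i\in I. \tag{INT}$$

Taylor, Hendrickx, and Glineur [13] showed that the worst case of a fixed-step method on $\mathcal F$ is the value of a convex program whenever the solvability of (INT) is a convex condition on the function values and the Gram matrix of the data. If the condition is linear, the program is semidefinite. They verified this for smooth strongly convex functions and for several other classes, among them two defined by a bound on the *diameter* of the domain or of the set of subgradients.

Their definition allows much more than these examples use. The constraints could be nonlinear, and they could couple many points, yet every example consists of linear inequalities on at most two points. This suggests a converse question: *which classes have interpolation conditions of this kind?*

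We study it for classes that express regularity, meaning that membership is unaffected by translating the variable or adding an affine function. Smoothness, strong and uniform convexity, Hölder smoothness, inexact smoothness, and the two diameter bounds are all of this type. The indicator, support, and radius-bounded classes of [13] are not, and are outside our scope.

### 1.1. Notation

A *function* is a closed proper convex function on a nonzero real Hilbert space. A *class* is a nonempty collection of functions, whose spaces may differ. In the applications these spaces are Euclidean; infinite-dimensional ones arise as limits.

The *graph* of $f$ is the set of triples $(x,g,f(x))$ with $g\in\partial f(x)$. We use standard convex analysis [3], in particular Minty's theorem: for each $z$, exactly one triple $w(z)$ of the graph has $x+g=z$. Both $x$ and $g$ are monotone and nonexpansive in $z$. Moreover, $g=\nabla m(z)$, where

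$$m(z)=f(x)+\tfrac12\|g\|^2\le f(z)$$

is the Moreau envelope.

For $0\le\mu\le L\le\infty$, the class of $\mu$-strongly convex $L$-smooth functions is $\mathcal F_{\mu,L}$. Up to affine terms, $\mathcal F_{\mu,\mu}$ consists of $\frac\mu2\|x\|^2$, or of indicators of points if $\mu=\infty$. The *curvature range* of $\mathcal F$ is the smallest interval $[\mu,L]$ with $\mathcal F\subseteq\mathcal F_{\mu,L}$.

### 1.2. Signatures and interpolation conditions

The *signature* of a family $(w_i)_{i\in I}$, with repetitions allowed, is the triple of arrays $\sigma=(a,b,d)$ given by

$$a_{ij}=\|x_i-x_j\|^2,\qquad b_{ij}=\|g_i-g_j\|^2,\qquad d_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle .$$

We also write $d(w_i,w_j)$ for $d_{ij}$. Note that

$$\langle x_i-x_k,\,g_j-g_l\rangle=d_{il}+d_{kj}-d_{ij}-d_{kl}. \tag{1}$$

By translating and subtracting an affine function, we can *normalize* one triple to $(0,0,0)$ without changing $\sigma$. By (1) and polarization, $\sigma$ is then an injective linear function of the Gram matrix and the function values. For $|I|=n$, both sides have $2n(n-1)$ free entries. Hence the set $\Sigma_I$ of all signatures is a closed convex cone, whose interior corresponds to positive definite Gram matrices. We set $\Gamma_I=\{\sigma\in\Sigma_I:d\ge0\}$.

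**Definition 1.1.** Let $K_I$ be the closure of the set of signatures of $\mathcal F$-interpolable families indexed by $I$. These signatures, and the families having them, are *admissible*. The class $\mathcal F$ is

- *Gram-representable* if every $K_I$ is convex;
- *linearly Gram-representable* if every $K_I$ is the intersection of $\Sigma_I$ with a polyhedron;
- *of order $k$* if a family is admissible whenever its subfamilies of at most $k$ triples are;
- *homogeneous* if every $K_I$ is a cone.

Two classes are *equivalent*, written $\equiv$, if they have the same sets $K_I$.

An invariant class with dimension-free, nonstrict interpolation conditions that are convex or linear in the sense of [13, section 2.2] has the corresponding property above. If the conditions are closed constraints on the signatures of $k$ points, the class has order $k$. We write $K_n$ when $I=\{1,\dots,n\}$.

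Gram-representability alone is a mild requirement. The dilation $f\mapsto\lambda^2f(\cdot/\lambda)$ multiplies signatures by $\lambda^2$, and the direct sum $f_1(x^{(1)})+f_2(x^{(2)})$ adds them. Therefore **every class defined by convex constraints on the signatures of pairs is Gram-representable.**

**Definition 1.2.** The *standard classes* are $\mathcal F_{\mu,L}$ and, for $\mu<L$ and $0<M,D<\infty$, the following subclasses of it:

- $\mathcal C'_{M;\mu,L}$, in which $g-\mu x$ ranges over a set of diameter at most $M$;
- $\mathcal S'_{D;\mu,L}$, in which $x-g/L$ ranges over a set of diameter at most $D$;
- $\mathcal Q_{\mu,L}$, the quadratics whose Hessian has spectrum in $\{\mu,L\}$.

For $L=\infty$, the last class consists of sums of $\frac\mu2\|x\|^2$, an affine function, and the indicator of a closed affine subspace. The diameter-bounded classes of [13] are $\mathcal C'_{M;0,L}$ and $\mathcal S'_{D;\mu,\infty}$.

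### 1.3. Prior work

Performance estimation is due to Drori and Teboulle [7] and was made exact through interpolation in [12, 13]. Sharp smooth convex interpolation in Hilbert spaces appears in [2].

The closest result to ours is by Rubbens and Hendrickx [9, Theorem 6]. Within one finitely parametrized family of pairwise constraints, they show that only those describing $\mathcal F_{\mu,L}$ or an isotropic quadratic are interpolation constraints. They also show that the usual defining inequalities for Hölder smoothness and uniform convexity are insufficient, which leaves open whether other inequalities would do. We replace the ansatz on the inequality by a symmetry assumption on the class, and so can exclude all candidate inequalities at once. Like them, we refute conditions by finding a point to which some data cannot be extended. A three-point obstruction for Lipschitz monotone operators was found earlier in [10].

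For linear operators and quadratics, semidefinite interpolation conditions are given in [5], and [4] asks which classes of linear operators have convex conditions. For convex functions with Hölder or more general moduli, two-point conditions are known to suffice up to a loss in the constant [1, 14]. We show that, for Hölder gradients, no fixed number of points removes the loss. In Whitney extension theory, Fefferman and Klartag [8] gave a related counterexample for extension with almost minimal $C^m$ norm.

### 1.4. Paper organization and main contributions

Section 2 develops the tools. Section 3 proves three classification results.

- The Gram-representable classes of order two are the standard classes (Theorem 3.1). In particular, convex two-point conditions are always equivalent to linear ones.
- A homogeneous Gram-representable class that has finite order, or is linearly Gram-representable, is $\mathcal F_{\mu,L}$ or $\mathcal Q_{\mu,L}$ (Theorem 3.3).
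- Every other linearly Gram-representable class satisfies one of the two diameter bounds (Theorem 3.4).

All three statements are up to equivalence. Section 4 applies them to classes in common use.

## 2. Gram-representable classes

### 2.1. Admissible functions

Call a function *admissible* if all finite families on its graph are admissible.

**Lemma 2.1.** *Let $\sigma_r\to\sigma$, where $\sigma_r$ is the signature of a family on the graph of a function $f_r$. Then $\sigma$ occurs on the graph of a function $f$, each of whose signatures is a cluster point of a sequence of signatures of the $f_r$. In particular, every admissible family lies, after normalization and an isometric embedding, on the graph of an admissible function.*

*Proof.* Normalize one triple of each family. Let $H$ be the ultraproduct of the underlying spaces along a free ultrafilter. Let $G$ be the set of ultralimits of sequences of graph triples with bounded $x$ and $g$. The values are then bounded too, since $0\le f_r(x)\le\langle g,x\rangle$.

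We have $d\ge0$ on $G$, so the supremum $f$ of the affine functions defined by $G$ interpolates $G$. The proximal maps of the $f_r$ are nonexpansive and fix $0$, so $x+g$ maps $G$ onto $H$. By Minty's theorem, $G$ is the whole graph of $f$. ∎

**Lemma 2.2.** *The following hold on the graph of any function.*

1. *If $d_{ij}=0$, then $(x_i,g_j,f_i)$ is on the graph. Convex combinations of graph triples with a common subgradient are on the graph.*
2. *If $d$ is symmetric on the graph, then the signatures of the function form cones, and $\sqrt d$ satisfies the triangle inequality.*
3. *If $d$ is bounded on the graph, then it vanishes there.*

*Proof.* Part 1 holds because an affine minorant supplies a subgradient at every point of its contact set, which is convex. For the other parts, normalize one triple.

If $d$ is symmetric, then $f(x)=\frac12\langle g,x\rangle$ and $\langle g,x'\rangle=\langle g',x\rangle$ on the graph. Any linear combination of graph pairs $(x,g)$ differs by some $(u,-u)$ from the graph pair with the same sum. Bilinearity gives $\langle u,x'+g'\rangle=0$ for all graph pairs, so $u=0$. Thus the pairs form a linear space. On it, $d=\frac12\langle\Delta x,\Delta g\rangle$ is a nonnegative quadratic form in the difference of two pairs. This proves part 2.

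Suppose that $d\le C$ and $d\not\equiv0$. We may normalize so that some graph pair $(X,Y)$ has $\langle X,Y\rangle>0$. By (1), $|\langle x,Y\rangle|$ and $|\langle X,g\rangle|$ are at most $2C$ on the graph. For large $t$ it follows that

$$\langle x-tX,\,g-tY\rangle\ge t^2\langle X,Y\rangle-4Ct\ge0 .$$

Maximal monotonicity gives $tY\in\partial f(tX)$. Then $t\langle X,Y\rangle\le2C$ for all large $t$, a contradiction. ∎

### 2.2. Reduction of the curvature range

Call a class *reduced* if its curvature range is $[0,\infty]$. For $\mu<L$, we use the curvature subtraction and conjugation of [12]:

$$\tilde g=g-\mu x,\qquad \tilde x=x-\frac{\tilde g}{L-\mu},\qquad \tilde f=f-\frac\mu2\|x\|^2-\frac{\|\tilde g\|^2}{2(L-\mu)}, \tag{2}$$

with $1/\infty=0$. This maps the graphs of $\mathcal F_{\mu,L}$ bijectively onto those of $\mathcal F_{0,\infty}$. The corresponding functions satisfy

$$\big(f-\tfrac\mu2\|\cdot\|^2\big)^*=\tilde f^*+\tfrac1{2(L-\mu)}\|\cdot\|^2 .$$

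The map (2) acts linearly and invertibly on the signature of each pair, so it preserves all properties in Definition 1.1. It sends a class with curvature range $[\mu,L]$ to a reduced class. Indeed, a uniform strong convexity or smoothness bound on $\tilde f$ would improve $\mu$ or $L$, by the last display.

Under (2), the standard classes with $\mu<L$ become, after rescaling $D$, the four classes with conditions

$$d\ge0;\qquad d\ge0,\ b\le M^2;\qquad d\ge0,\ a\le D^2;\qquad d=0. \tag{3}$$

The first three systems are necessary and sufficient for interpolation by [13, Theorems 3.3–3.5]. If $d=0$, then (1) makes differences of points orthogonal to differences of subgradients. The data are then interpolated by an affine function plus the indicator of the affine hull of the points.

Hence these classes are linearly Gram-representable and have order two. The same holds for $\mathcal F_{\mu,\mu}$, whose members are determined by a single triple. A Gram-representable subclass of $\mathcal F_{\mu,\mu}$ is equivalent to it, because one-dimensional signatures generate all others by addition. We may therefore restrict the classification proofs to reduced classes.

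Call a signature *flat* if it has the form $(a,0,0)$, and *vertical* if it has the form $(0,b,0)$. Conjugation acts by $(a,b,d)\mapsto(b,a,d^\top)$ and exchanges these two notions. Let $T_I$ be the closure of the cone generated by $K_I$.

**Lemma 2.3.** *If $\mathcal F$ is reduced and $K_I$ is convex, then $T_I$ contains all flat and all vertical signatures.*

*Proof.* Write $z=x+g$. Suppose that, for some $\varepsilon\in(0,1)$, all members satisfied $\langle\Delta g,\Delta z\rangle\ge\varepsilon\|\Delta z\|^2$. Then $(f+\frac12\|\cdot\|^2)^*$, whose gradient is $z\mapsto x$, would be $(1-\varepsilon)$-smooth. All members would be $\frac{\varepsilon}{1-\varepsilon}$-strongly convex, which is excluded.

So, after normalization and dilation, some member has $\langle g(e),e\rangle\le\varepsilon$ for a unit vector $e$. For $t\in[0,1]$, monotonicity gives

$$\|g(te)\|^2\le\langle g(te),te\rangle\le\varepsilon .$$

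Also $0\le d_{ij}\le\langle\Delta x,\Delta g\rangle$. As $\varepsilon\to0$, the signature of $(w(t_ie))_{i\in I}$ therefore tends to $((t_i-t_j)^2,0,0)$. These signatures generate the cone of flat ones. Conjugation gives the vertical ones. ∎

### 2.3. Removing flat directions

If a class contains an affine function, direct sums allow us to move data points apart. The next result shows that finitely many conditions force the reverse operation to be allowed too.

**Proposition 2.4.** *Let $\mathcal F$ be Gram-representable, and either of finite order or linearly Gram-representable. Suppose that all flat signatures are admissible. If $(a,b,d)\in K_I$ and $(a',b,d)\in\Sigma_I$, then $(a',b,d)\in K_I$.*

*If all vertical signatures are also admissible, then the admissibility of a signature depends only on $d$.*

*Proof.* The flat signatures form a cone in the closed convex set $K_I$, so adding one preserves admissibility. Let $\sigma=(a',b,d)$ and $\varphi=(a,0,0)$. Then $\sigma+\varphi\in K_I$. Set

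$$t_0=\min\{t\ge0:\sigma+t\varphi\in K_I\},$$

and suppose that $t_0>0$.

Realize $\sigma$ by triples $(x_i,g_i,f_i)$, and write $a_{ij}=\|h_i-h_j\|^2$. For a finite set of vectors $\Xi$, consider the family

$$S(\Xi)=\Big(\big((x_i,\,h_i\otimes\xi),\ (g_i,0),\ f_i\big)\Big)_{i\in I,\ \xi\in\Xi}.$$

The family $S(\{\xi\})$ has signature $\sigma+\|\xi\|^2\varphi$. We use two facts.

**(i)** *If the affine hull of $\Xi$ has distance at least $\sqrt{t_0}$ from $0$, then $S(\Xi)$ is admissible.* Let $\bar\xi$ be the point of that hull nearest to $0$. Each $\xi-\bar\xi$ is orthogonal to $\bar\xi$. So the signature of $S(\Xi)$ is that of $S(\{\bar\xi\})$, with repetitions, plus a flat one.

**(ii)** *If $S(\Xi)$ is admissible, then the convex hull of $\Xi$ has distance at least $\sqrt{t_0}$ from $0$.* By Lemmas 2.1 and 2.2(1), $S(\{\xi\})$ is admissible for every $\xi$ in that hull.

Suppose that $\mathcal F$ has order $k$. Let $\Xi$ be the $k+1$ vertices of a simplex in $\mathbb R^k$ circumscribed about the ball of center $0$ and radius $\sqrt{t_0}$. Any $k$ triples of $S(\Xi)$ omit a vertex and are admissible by (i). Thus $S(\Xi)$ is admissible, contradicting (ii).

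Suppose instead that $\mathcal F$ is linearly Gram-representable. The signature of $S(\{\xi_1,\xi_2\})$ is affine in the Gram matrix $Q$ of $\xi_1,\xi_2$. For $Q\succ0$, admissibility therefore means that $Q$ belongs to a fixed polyhedron.

Take $\xi_j=(\sqrt t,s_j)$ with $t>0$ and $s_1>0>s_2$. By (i) and (ii), the family is admissible exactly when $t\ge t_0$. Hence all the matrices $t_0\mathbf 1\mathbf 1^\top+ss^\top$ lie on the boundary of the polyhedron, and so in finitely many planes. The equation of each plane is a nonzero polynomial in $s$. Finitely many such zero sets cannot cover an open quadrant.

Thus $t_0=0$ in both cases. For the last claim, let $(a,b,d)\in K_I$ and $(a',b',d)\in\Sigma_I$. Then $(a+a',b+b',d)\in K_I$. Apply the first claim to replace $a+a'$ by $a'$, and its conjugate to replace $b+b'$ by $b'$. ∎

## 3. Classification of interpolation conditions

### 3.1. Two-point conditions

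**Theorem 3.1.** *A Gram-representable class has order two if and only if it is equivalent to a standard class.*

Sufficiency was shown in section 2.2. A class of order two is determined by $K_2$, so necessity follows from a more precise statement.

**Proposition 3.2.** *Let $\mathcal F$ be reduced, with $K_2$ convex. Suppose that every pairwise admissible family of three triples in $\mathbb R^2$ is admissible. Then $K_2$ is the subset of $\Sigma_2$ given by one of the four systems (3).*

*Proof.* Write $K=K_2$, with coordinates $(a,b,d,d')=(a_{12},b_{12},d_{12},d_{21})$. Then

$$\Sigma_2=\{a,b\ge0,\ (d+d')^2\le ab\}.$$

The set $K$ contains $0$ and is invariant under $d\leftrightarrow d'$. By Lemma 2.3, $T_2$ contains $(a,b,0,0)$ for all $a,b\ge0$.

**Step 1: the symmetric case.** Suppose that $d=d'$ on $K$. By Lemma 2.2(2), $K=T_2$. If $d=0$ on $K$, we have the last system in (3).

Otherwise, for each $d\ge0$, the cone $K$ contains $(a,b,d,d)$ for all large $a$ and $b$. Take the values and gradients of $(s,t)\mapsto st$ at the points

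$$(0,0),\qquad (R,2/R),\qquad (3R,3/R).$$

The resulting array $d$ is symmetric, with $d_{12}=d_{23}=2$ and $d_{13}=9$, and $a_{ij},b_{ij}\ge R^2$ for $i\ne j$. For large $R$, the family is pairwise admissible, hence admissible. As $3>2\sqrt2$, this contradicts Lemma 2.2(2).

From now on, $d\neq d'$ somewhere on $K$. Then $K$ spans $\mathbb R^4$ and has nonempty interior.

**Step 2: normals to $K$.** Let $\tau\in\partial K\cap\operatorname{int}\Sigma_2$ have a unique supporting hyperplane, with outer normal $n=(\alpha,\beta,\delta,\delta')$. We show that $n$ has only one nonzero coordinate.

Realize $\tau$ in $\mathbb R^2$ by $w_1=(0,0,0)$ and $w_2=(-X,-Y,f_2)$. The vectors $X,Y$ are linearly independent. For a triple $w=(x,g,\phi)$ in any space containing this plane,

$$\sigma(w,w_2)=\tau+\big(2\langle X,x\rangle,\,2\langle Y,g\rangle,\,\langle Y,x\rangle,\,\langle X,g\rangle\big)+O(\|x\|^2+\|g\|^2+|\phi|). \tag{4}$$

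The inner product of $n$ with the linear term is $\langle p,x\rangle+\langle q,g\rangle$, where

$$p=2\alpha X+\delta Y,\qquad q=2\beta Y+\delta'X .$$

Suppose that $p\ne0$ and $q\ne0$. Choose a direction that is neither orthogonal to $p$ nor parallel to $q$. Scaling it and its perpendicular gives $u,v\in\mathbb R^2$ with

$$\langle u,v\rangle=0,\qquad\langle p,u\rangle=1,\qquad\langle q,v\rangle=-2 .$$

The displacement $(u,v)$ thus leads into $K$, whereas $(u,0)$ leads out of it. We show that a graph containing the first must nearly contain the second.

The signature of the pair formed by $(u',v',\phi')$ and $w_1$ is $(\|u'\|^2,\|v'\|^2,\phi',\langle u',v'\rangle-\phi')$. This map is a submersion at $(u,v,0)$, where its value lies in $T_2$. So, for any small $\eta>0$, we can choose $(u',v',\phi')$ within $\eta$ of $(u,v,0)$ whose signature lies in the cone generated by $K$. Set

$$w_3=(\varepsilon u',\varepsilon v',\varepsilon^2\phi').$$

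For small $\varepsilon>0$, the pair $(w_3,w_1)$ is admissible, because $K$ is convex and contains $0$. The pair $(w_3,w_2)$ is admissible by (4), because $\langle p,u'\rangle+\langle q,v'\rangle<0$ and the tangent cone of $K$ at $\tau$ is a half-space.

By hypothesis, $w_1,w_2,w_3$ lie on the graph of an admissible function $f$, and $f\ge0$. Let $w=(x,g,\phi)$ be its graph triple with $x+g=\varepsilon u'$. Then

$$0\le\phi\le\phi+\tfrac12\|g\|^2\le f(\varepsilon u')\le\varepsilon^2\eta .$$

Thus $g=O(\varepsilon\sqrt\eta)$ and $x=\varepsilon u+O(\varepsilon\sqrt\eta)$. By (4),

$$\langle n,\sigma(w,w_2)-\tau\rangle=\varepsilon\big(1+O(\sqrt\eta)\big)+O(\varepsilon^2).$$

This is positive if first $\eta$ and then $\varepsilon$ are small, contradicting $\sigma(w,w_2)\in K$.

Hence $p=0$ or $q=0$. That is, $(\alpha,\delta)=0$ or $(\beta,\delta')=0$. Exchanging the two points shows that $(\alpha,\delta')=0$ or $(\beta,\delta)=0$. In each of the four combinations, three coordinates vanish.

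**Step 3: $K$ is cut out by a box.** The smallest closed box containing $K$ has the form

$$B=[0,D^2]\times[0,M^2]\times[0,C]^2,\qquad D,M,C\in(0,\infty].$$

The open convex set $U=\operatorname{int}B\cap\operatorname{int}\Sigma_2$ contains $\operatorname{int}K$. If $U\not\subseteq K$, then $U$ meets $\partial K$. Points with a unique supporting hyperplane are dense in $\partial K$ [11, section 2.2], so $U$ contains one. By Step 2, it maximizes or minimizes a coordinate on $K$. It then lies on $\partial B$, a contradiction.

Taking closures gives $K=B\cap\Sigma_2$. Lemma 2.2(3) gives $C=\infty$. Finally, $D$ and $M$ cannot both be finite, because $x+g$ ranges over the whole space. This leaves the first three systems in (3). ∎

The proposition uses only planar data and the convexity of $K_2$. It therefore also applies to classes in any fixed dimension at least two.

### 3.2. Homogeneous classes

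For classes without a length scale, allowing more points does not help.

**Theorem 3.3.** *For a homogeneous Gram-representable class, the following are equivalent:*

1. *it has finite order;*
2. *it is linearly Gram-representable;*
3. *it is equivalent to some $\mathcal F_{\mu,L}$ or $\mathcal Q_{\mu,L}$.*

*Proof.* We know that 3 implies 1 and 2. Assume 1 or 2, with $\mathcal F$ reduced. By Lemma 2.3 and Proposition 2.4,

$$K_I=\{(a,b,d)\in\Sigma_I:\ d\in P_I\}$$

for a convex cone $P_I$ of nonnegative arrays with zero diagonal.

Let $J$ be the array whose off-diagonal entries are $1$. Two orthogonal regular simplices show that $(J,J,0)\in\operatorname{int}\Sigma_I$. For small $d$, we thus have $d\in P_I$ exactly when $(J,J,d)\in K_I$. Consequently $P_I$ is closed. Under 2 it is polyhedral. Under order $k$, membership in $P_I$ is decided by the principal subarrays of size at most $k$.

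The cone $P_2\subseteq\mathbb R_+^2$ is invariant under exchange of coordinates, which leaves three cases.

**Case A: $P_2=\{0\}$.** Then $\mathcal F\equiv\mathcal Q_{0,\infty}$.

**Case B: $P_2=\mathbb R^2_+$.** Take an admissible pair with $d_{12}=1$ and $d_{21}=0$. By Lemma 2.2(1), we may add $w_3=(x_2,g_1,f_2)$. The only nonzero entry of the resulting array is $d_{12}$. By repeating $w_3$ and relabeling, we obtain every array with a single off-diagonal entry $1$. These generate all nonnegative arrays, so $\mathcal F\equiv\mathcal F_{0,\infty}$.

**Case C: $P_2\ne\{0\}$, and $d'\le\kappa d$ on $P_2$ for some finite $\kappa$.** We show that this case cannot occur. First, let $f$ be admissible with $(0,0,0)$ on its graph. We claim that

$$f(y)=0\quad\Longrightarrow\quad\langle g,y\rangle=0\ \text{ for every subgradient } g \text{ of } f. \tag{5}$$

Compare a graph triple $(x,g,f(x))$ with $(0,0,0)$ and with $(y,0,0)$. Both $\langle g,x\rangle-f(x)$ and $\langle g,x-y\rangle-f(x)$ lie in $[0,\kappa f(x)]$. The Moreau envelope therefore satisfies $|\langle\nabla m,y\rangle|\le\kappa m$. Since $m(0)=0$, Gronwall's inequality gives $m=0$ on $\mathbb Ry$. Thus

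$$0\ge m(z)+\langle\nabla m(z),ty-z\rangle\quad\text{for all } z \text{ and all real } t,$$

which proves (5).

*Suppose that $P_3$ is polyhedral.* Normalizing $w_2$, we see from (5) that $d_{12}=0$ implies $d_{13}=d_{23}$. Checking the finitely many generators of $P_3$ gives a constant $C$ with

$$|d_{13}-d_{23}|\le C\,d_{12}\quad\text{on }P_3 .$$

On any graph, $d(w(z),w(z'))\le\frac14\|z-z'\|^2$. So on an admissible graph, the map $z\mapsto d(w(z),w_3)$ has quadratically small increments and is constant. It vanishes at $w_3$, so $d\equiv0$, a contradiction.

*Suppose that $\mathcal F$ has order $k$,* where we may take $k\ge2$. A *star* with parameters $(c,c')$ is an array on a center $0$ and a set of leaves, with

$$d_{ij}=1,\qquad d_{i0}=c,\qquad d_{0i}=c'\qquad\text{for distinct leaves } i,j .$$

Stars with $k$ leaves exist in $P_I$. Indeed, $(1,1)\in P_2$. Repeating one of the two points gives the array equal to $1$ between a chosen leaf and all other indices, and $0$ elsewhere. Half the sum of these arrays is a star.

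Among stars with $k$ leaves in $P_I$, choose one with minimal $c$. The minimum exists because $P_I$ is closed and $c'\le\kappa c$. Since the order is $k$, the star with the same parameters and $k+1$ leaves is also admissible. Interpolate it by an admissible function $f$, with the center normalized. Then $f\ge0$, and $f_i=c$ at the leaves.

Let $\bar x=\frac1k\sum_{i=1}^kx_i$, and let $w=(x,g,f(x))$ be the graph triple with $x+g=\bar x$. Then

$$\frac1k\sum_{i=1}^kd(w_i,w)=c-f(x)-\|g\|^2 .$$

Average the array of $(w,w_1,\dots,w_k)$ over permutations of the leaves. The result is a star in $P_I$ whose first parameter is the number above. Minimality forces $g=0$ and $f(\bar x)=0$.

By (5), $d(w,w_j)=d_{0j}=c'$ for every leaf $j$. However,

$$d(w,w_j)=\frac1k\sum_{i=1}^kd_{ij}-c=\begin{cases}1-\frac1k-c,& j\le k,\\[2pt] 1-c,& j=k+1.\end{cases}$$

This contradiction completes the proof. ∎

### 3.3. Linear conditions

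We now drop homogeneity and allow any finite linear system for each $I$. The number of points coupled by one inequality may grow with $I$.

**Theorem 3.4.** *Let $\mathcal F$ be linearly Gram-representable, with curvature range $[\mu,L]$. Then one of the following holds.*

1. *$\mathcal F$ is equivalent to $\mathcal F_{\mu,L}$ or $\mathcal Q_{\mu,L}$.*
2. *$\mathcal F$ is contained in some $\mathcal C'_{M;\mu,L}$ or $\mathcal S'_{D;\mu,L}$, and each $K_I$ agrees near the origin with the corresponding set for $\mathcal F_{\mu,L}$.*

The proof applies Theorem 3.3 at small and at large scales. It is given in Appendix A.

**Remark 3.5.** The second alternative does include nonstandard classes. Consider the functions whose domain satisfies

$$\|x-y\|^2+\|y-z\|^2+\|z-x\|^2\le1\quad\text{for all its points }x,y,z.$$

This condition is convex in each point, so it passes to convex hulls. Data satisfying it and $d\ge0$ are therefore interpolated by the maximum of their affine minorants, restricted to the convex hull of the points. The class is linearly Gram-representable and has order three. An equilateral triangle with squared side $1/2$ shows that it does not have order two. Homogeneity is thus needed in Theorem 3.3.

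**Remark 3.6.** Adding $\frac\rho2\|x\|^2$ acts linearly and invertibly on the signature of each pair. The three theorems therefore transfer to classes of $\rho$-weakly convex functions, including subclasses of the smooth nonconvex class $\mathcal F_{-L,L}$ of [13].

## 4. Analysis of specific classes

Here each class consists of functions on Euclidean spaces of all finite dimensions.

### 4.1. Moduli of continuity

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\Omega(t)=\omega(\sqrt t)^2$ concave. Let $\mathcal H_\omega$ be the class defined by $\|\Delta g\|\le\omega(\|\Delta x\|)$.

**Corollary 4.1.** *If $\omega(t)=\min\{Lt,M\}$ for some $L,M\in[0,\infty]$, where $L=\infty$ means $\omega\equiv M$, then $\mathcal H_\omega$ has linear two-point conditions. Otherwise, it neither has finite order nor is linearly Gram-representable.*

The second case includes Hölder gradients, $\omega(t)=Lt^\nu$ with $L>0$ and $0<\nu<1$, and the moduli $M+Lt$ with $M,L>0$.

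*Proof.* The first case is a standard class. In general, $\mathcal H_\omega$ is defined by the convex constraint $b\le\Omega(a)$ and contains the affine functions. Suppose that it has finite order or is linearly Gram-representable, so that Proposition 2.4 applies.

Let $r>0$ satisfy $\Omega(2r)<2\Omega(r)$. Set $b_1=\Omega(r)$ and $b_2=\Omega(2r)-\Omega(r)$, so that $0\le b_2<b_1$. Let $\pi$ be the projection onto $[0,\sqrt r]$, and define a separable convex function on $\mathbb R^2$ by

$$\nabla f(x)=\Big(\sqrt{b_1/r}\;\pi(x^{(1)}),\ \sqrt{b_2/r}\;\pi(x^{(2)})\Big).$$

The inequality $(b_1t_1+b_2t_2)/r\le\Omega(t_1+t_2)$ holds at the vertices of $[0,r]^2$, and hence on the whole square by concavity. Taking $t_j=|\Delta\pi(x^{(j)})|^2$ shows that $f\in\mathcal H_\omega$.

The points $(0,0)$ and $(\sqrt r,\sqrt r)$ give $a=2r$, $b=\Omega(2r)$, and

$$(d+d')^2=r\big(\sqrt{b_1}+\sqrt{b_2}\big)^2<ab .$$

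By Proposition 2.4, we can decrease $a$ slightly and remain admissible. So $\Omega$ is constant just to the left of $2r$, and concavity gives $\Omega(2r)=\sup\Omega$.

Consequently $\Omega(t)=2\Omega(t/2)$ whenever $t>0$ and $\Omega(t)<\sup\Omega$. Since $\Omega$ is concave and $\Omega(0)\ge0$, it is then linear on $[0,t]$ and vanishes at $0$. Thus $\Omega$ is constant or has the form $\min\{L^2t,M^2\}$. ∎

### 4.2. Inexact smoothness and uniform convexity

It is remarked in [13] that the $(\delta,L)$-oracles of [6] appear difficult to accommodate. The first class below is the special case in which the exact oracle is a $(\delta,L)$-oracle.

**Corollary 4.2.** *For positive finite $L,\delta,c$, none of the classes of convex functions defined by*

$$d\le\tfrac L2\,a+\delta,\qquad d\le c\,a^{p/2}\ \ (1<p<2),\qquad d\ge c\,a^{p/2}\ \ (p>2)$$

*is linearly Gram-representable or has order two.*

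*Proof.* All three constraints are convex. On the real line, the first class contains $\frac L2x^2$ and a small multiple of $|x|$. The other two contain a positive multiple of $|x|^p$. So each class is reduced, has $d\not\equiv0$, and satisfies neither diameter bound. None is equivalent to $\mathcal F_{0,\infty}$. Theorems 3.1 and 3.4 apply. ∎

### 4.3. Quadratics and nearly symmetric divergences

Consider the quadratics with spectrum in $[\mu,L]$, where $\mu<L$, and the functions satisfying $d_{ij}\le\kappa d_{ji}$, where $1\le\kappa<\infty$. Both classes are closed under dilations and direct sums, and neither is equivalent to a class in Theorem 3.3(3). Thus neither has finite order or is linearly Gram-representable. In particular, the matrix inequality used for quadratics in [5] cannot be replaced by finitely many scalar linear inequalities in the Gram matrix.

## 5. Conclusion

Among invariant Gram-representable classes, the two-point interpolation theorems of [12, 13] are complete, apart from the change of variables (2) and the quadratics with at most two prescribed eigenvalues. In particular, the two diameter bounds are the only ways to introduce a length scale. Without a length scale, $\mathcal F_{\mu,L}$ and $\mathcal Q_{\mu,L}$ are the only classes described by finitely many linear inequalities or by conditions on boundedly many points.

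Two limitations remain. We have not classified the inhomogeneous classes of order three or more, which Remark 3.5 shows to be a larger family. Also, our results do not exclude exact formulations that use auxiliary variables or additional matrix inequalities.
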